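# Anytime Active Learning with Sample Means in Irregular Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker shares observations among $K$ options, reports the sample means, and is judged by the largest mean squared error after $n$ trials. The usual benchmark, $(\sum_k\sigma_k^2)/n$, is the loss of sampling in proportion to the variances. We find the asymptotically optimal coefficient of $1/n$ for algorithms that do not know $n$, for three families of bounded distributions known up to a shift. It equals
$$\min_{p}\max_k\ \sigma_k^2\bigl(\gamma_k+(1-\gamma_k)p_k\bigr),$$
where $p$ ranges over probability vectors. The index $\gamma_k$ is $\max(1/3,\alpha/2)$ for a noise density with Hellinger exponent $0<\alpha<2$, zero for noise on a lattice $d\mathbb Z$, and $1/3$ for centered Bernoulli noise with almost any parameter. The lower bound holds for almost every vector of means, and the upper bound for every one. For symmetric densities with power-law edges and $\alpha<2$, the optimum is attained without knowing the distributions. The optimum is always below the benchmark, yet it can exceed the optimum for a known horizon by an arbitrarily large factor.

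*Key words:* active learning, heteroscedastic noise, anytime algorithms, optional stopping, lower bounds

## 1. Introduction

Consider a laboratory that monitors the water in several wells and can analyze one specimen at a time. For each well it publishes the average of all measurements made so far. The figures may be consulted on any day, so all of them should be accurate at all times. How accurate can the laboratory make them by choosing which well to test next?

Antos, Grover and Szepesvári [1] formalized this type of problem as follows. There are $K\ge2$ options. The $t$-th observation of option $k$ is $X_{kt}=\mu_k+\xi_{kt}$, where the noise variables are independent and $\xi_{kt}$ has a law $F_k$ with mean zero, variance $\sigma_k^2>0$ and support in $[-B,B]$. An algorithm, which may be randomized, first tries each option once and then chooses options on the basis of past observations. After $n$ trials it has $T_{kn}$ observations of option $k$, with sample mean $\hat\mu_{kn}$. The losses are
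$$L_{kn}=\mathbb E\bigl[(\hat\mu_{kn}-\mu_k)^2\bigr],\qquad L_n=\max_kL_{kn}.$$
An algorithm is *anytime* if it produces one infinite sequence of choices without being told $n$.

Up to rounding, the best fixed allocation has loss $\Sigma^2/n$, where $\Sigma^2=\sum_k\sigma_k^2$. The main theorem of [1] states that the anytime algorithm GAFS-MAX, which forces about $\sqrt n$ observations of every option, has $L_n\le\Sigma^2/n+\tilde O(n^{-3/2})$. That paper justifies the benchmark by asserting that data-dependent choices bring no benefit when the distributions are known up to a shift. We show that for many bounded distributions the leading term can be improved, and we determine by exactly how much.

The source of the improvement is simple. With uniform noise, for example, the midrange locates $\mu_k$ far more precisely than the sample mean does. One can stop sampling an option when its sample mean happens to be close to its midrange, and spend nearly all trials on a single option.

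An anytime algorithm cannot do this for free. The required precision grows with $n$, so it must return to each option again and again. On the way from one good sample size to the next, it publishes every intermediate average. Reaching $m$ observations therefore costs a total squared error of about $\sigma_k^2\log m$, however the observations are scheduled. A loss of $v/n$ allows a total of about $v\log n$ up to trial $n$. Thus an option that needs $n^\gamma$ observations forces $v\ge\gamma\sigma_k^2$, even though it may receive a vanishing share of the trials.

We call the relevant exponent the *index* of the noise law, and we determine it for three types of laws. For a density $f$, write
$$h^2(x)=1-\int\sqrt{f(y)f(y-x)}\,dy .$$
Let $\|x\|$ be the distance from $x$ to the nearest integer.

- **(a)** $F$ has a density, and $\log h^2(x)/\log x\to\alpha\in(0,2]$ as $x\downarrow0$. We call $\alpha$ the *Hellinger exponent*. The index is $\gamma=\max(1/3,\alpha/2)$.
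- **(b)** $F$ is supported on $d\mathbb Z$ for some $d>0$. The index is $\gamma=0$.
- **(c)** $F$ is the law of $d(Z-q)$, where $d>0$, $Z$ is Bernoulli with parameter $q$, and $\inf_{t\ge1}t^{3/2}\|tq\|>0$ over the integers $t$. The index is $\gamma=1/3$.

The condition in (c) holds for almost every $q$ by the Borel–Cantelli lemma, and for every algebraic irrational $q$ by Roth's theorem [14]. Rational $q$ falls under (b). We call a law of one of these types *irregular* if $\gamma<1$. Different options may have different types.

## 2. The Algorithm

The algorithm, which we call SETTLE, gives most trials to one randomly chosen option, the *sink*. It revisits the other options in short bursts. The bursts are shifted by a random offset, so that any particular trial is unlikely to fall inside one.

Let $N(x)=x^x$ for $x\ge1$. Let $\omega$ be a concave nondecreasing function on $[0,\infty)$ with $\omega(x)\ge\sqrt x$ and $\omega(x)=o(x)$.

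> **Algorithm SETTLE**
>
> Draw independent $U,U'$, uniform on $(0,1)$. Put $n_j=N(j+U)$ and $\varepsilon_j=n_{j+3}^{-1/2}$.
>
> In the trials $n\le n_K$, choose the options in turn.
>
> In phase $j=K,K+1,\dots$, which consists of the trials $n_j<n\le n_{j+1}$, do:
>
> 1. Obtain exponents $\hat\gamma_{kj}$ and a probability vector $\hat p_j$.
> 2. Let the sink be $\kappa_j=\min\{k:\hat p_{1j}+\dots+\hat p_{kj}\ge U'\}$.
> 3. Let $m_{kj}=\lceil n_j^{\hat\gamma_{kj}}e^{\omega(\log n_j)}\rceil$. Let $\tilde\mu_{kj}$ be a reference estimate of $\mu_k$ based on $X_{k1},\dots,X_{k,m_{kj}}$.
> 4. Call option $k$ *settled* if it has at least $m_{kj}$ observations and its current sample mean is within $2\varepsilon_j$ of $\tilde\mu_{kj}$.
> 5. For $i=0,\dots,K$, let slot $i$ consist of the trials
> $$N\Bigl(j+U+\tfrac{i}{K+1}\Bigr)<n\le N\Bigl(j+U+\tfrac{i+1}{K+1}\Bigr).$$
> In slot $0$, choose the sink. In slot $k\ge1$, choose option $k$ if it is not settled, and the sink otherwise.

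The reference estimates only guide the choices. The reported values are always the sample means of all observations.

When the laws $F_k$ are known, we take $\hat\gamma_{kj}=\gamma_k$ and a fixed vector $\hat p_j=p$. When they are unknown but symmetric, $\tilde\mu_{kj}$ is the midrange and the other inputs are estimated. Appendix B specifies the inputs in both cases.

## 3. Main Results

Let $\Delta_K$ be the set of probability vectors of length $K$, and define
$$v_k(p)=\sigma_k^2\bigl(\gamma_k+(1-\gamma_k)p_k\bigr),\qquad \Phi=\min_{p\in\Delta_K}\max_kv_k(p).$$

**Theorem 1.** *Let each $F_k$ be of type (a), (b) or (c). Fix an anytime algorithm, which may depend on $F_1,\dots,F_K$. For Lebesgue-almost every $\mu\in\mathbb R^K$ there is a $p\in\Delta_K$ such that*
$$\limsup_{n\to\infty}nL_{kn}\ge v_k(p),\qquad 1\le k\le K.$$
*In particular, $\limsup_n nL_n\ge\Phi$ for almost every $\mu$.*

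**Theorem 2.** *Let $F_1,\dots,F_K$ be irregular and known, and let $p\in\Delta_K$. For every $\mu\in\mathbb R^K$, SETTLE satisfies*
$$\limsup_{n\to\infty}nL_{kn}\le v_k(p),\qquad 1\le k\le K.$$
*In particular, a suitable $p$ gives $\limsup_n nL_n\le\Phi\le\max_k\sigma_k^2<\Sigma^2$.*

The two theorems describe the whole trade-off between the options. For irregular laws, put $w_k(v)=(v/\sigma_k^2-\gamma_k)/(1-\gamma_k)$. Then $\Phi$ is the least $v$ for which all $w_k(v)\ge0$ and $\sum_kw_k(v)\ge1$. This gives the value and a minimizer:
$$\Phi=\max\left\{\max_k\gamma_k\sigma_k^2,\ \frac{1+\sum_k\gamma_k/(1-\gamma_k)}{\sum_k\sigma_k^{-2}/(1-\gamma_k)}\right\},\qquad p_k^*=\frac{w_k(\Phi)}{\sum_lw_l(\Phi)}.\tag{1}$$

On a nonparametric class of symmetric laws, the same constant can be learned.

**Theorem 3.** *There is a version of SETTLE, depending only on $K$, with the following property. Suppose that each $F_k$ has a density*
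$$f_k(y)=(R_k^2-y^2)^{\alpha_k-1}g_k(y)\,\mathbb I_{\{|y|<R_k\}},\tag{2}$$
*where $0<\alpha_k<2$ and $g_k$ is even, positive and Lipschitz on $[-R_k,R_k]$. Then $F_k$ is of type (a) with Hellinger exponent $\alpha_k$, and $\limsup_n nL_n\le\Phi$ for every $\mu$.*

For comparison, we record the easier case of a known horizon. Let $H=(\sum_k\sigma_k^{-2})^{-1}$, which is the value of $\Phi$ when all indices are zero.

**Proposition 1.** *Every algorithm has $L_n\ge H/n$. If the laws are irregular and known, there are algorithms, one for each horizon $n$, with $nL_n\to H$ for every $\mu$.*

Here is an outline of the proofs. Two obstacles prevent a sample mean from reaching precision $\varepsilon$ early. Locating $\mu_k$ takes about $\varepsilon^{-\alpha}$ observations. Unless the noise is of type (b), it also takes about $\varepsilon^{-2/3}$ observations before the sample mean first comes within $\varepsilon$ of $\mu_k$ (Lemma 2). With $\varepsilon\approx n^{-1/2}$, these obstacles give the index (Lemma 4). Lemma 1 converts the index into a lower bound on the loss.

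For the upper bound, Lemma 3 shows that an option settles soon after both obstacles are passed. Lemma 6 shows that the random offset spreads the cost of the bursts evenly on the logarithmic time scale.

## 4. Proof

Section 4.1 collects facts about random walks. Sections 4.2 and 4.3 prove the lower and upper bounds, and Section 4.4 treats a known horizon.

### 4.1. Preliminaries and notation

We regard the whole array $(X_{kt})$ as generated in advance. Let $S_{kt}=\xi_{k1}+\dots+\xi_{kt}$, $\bar\xi_{kt}=S_{kt}/t$ and $e_{kn}=\hat\mu_{kn}-\mu_k$. We drop $k$ when discussing a single law. Positive constants $C,c$ may depend on $K$, the noise laws and the chosen version of the algorithm.

Boundedness gives $\mathbb E[S_t^4]\le Ct^2$. Hoeffding's inequality [8] gives
$$\mathbb P\bigl(\bar\xi_t^{\,2}>6B^2(\log n)/t\bigr)\le2n^{-3}.\tag{3}$$
For type (a), shifting a sample of size $m$ by $x$ changes its law in total variation by at most
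$$\sqrt{1-(1-h^2(x))^{2m}}\le\sqrt{2m\,h^2(x)}.\tag{4}$$

**Lemma 1.** *Let $Q_m=\sum_{t=1}^m\bar\xi_t^{\,2}$. Then $Q_m/\log m\to\sigma^2$ in $L^2$.*

*Proof.* We have $\mathbb E[Q_m]=\sigma^2\sum_{t\le m}1/t$. For $s\le t$, independence of increments gives $\operatorname{Cov}(S_s^2,S_t^2)=\operatorname{Var}(S_s^2)\le Cs^2$. Hence
$$\operatorname{Var}(Q_m)\le2\sum_{t\le m}\sum_{s\le t}C/t^2=O(\log m).\qquad\square$$

The next two lemmas are proved in Appendix A.

**Lemma 2.** *For a law of type (a) or (c), there is a function $\zeta$ with $\zeta(w)\to0$ as $w\downarrow0$ such that, for all small $w>0$ and all $m$,*
$$\sum_{t\le m}\mathbb P(|S_t|\le w)\le\zeta(w)+Cw\sqrt m.$$

**Lemma 3.** *Let $\tau=\min\{t\ge m:|\bar\xi_t|\le\varepsilon\}$, where $m$ is a sufficiently large integer and $\varepsilon>0$. Suppose that the law is of type (b), or that it is of type (a) or (c) and $\varepsilon m^{3/2}\ge1$. Then*
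$$\mathbb P(\tau\ge t)\le C\sqrt{m/t},\qquad t\ge1.$$

### 4.2. The lower bound: proof of Theorem 1

**Lemma 4.** *Fix an algorithm, an option $k$ and $0<\beta<\gamma_k$. Put $\delta_n=n^{-1/2}\log n$ and*
$$\psi_n(\mu)=\mathbb P_\mu\bigl(T_{kn}\le n^\beta,\ |e_{kn}|\le\delta_n\bigr).$$
*Then $\int_D\psi_n(\mu)\,d\mu\to0$ for every bounded box $D\subset\mathbb R^K$.*

*Proof.* Suppose first that $\beta<1/3$. The event implies $|S_{kt}|\le\delta_nn^\beta$ for some $t\le n^\beta$. By Lemma 2,
$$\psi_n(\mu)\le\zeta(\delta_nn^\beta)+C\delta_nn^{3\beta/2}\to0.$$

Otherwise $F_k$ is of type (a) and $\beta<\alpha_k/2$. Fix an integer $r$. For $1\le i\le r$, let $\mu^{(i)}$ be obtained from $\mu$ by adding $3i\delta_n$ to its $k$-th coordinate. The events
$$\{T_{kn}\le n^\beta,\ |\hat\mu_{kn}-\mu_k^{(i)}|\le\delta_n\},\qquad 1\le i\le r,$$
are disjoint. They are determined by the first $\lfloor n^\beta\rfloor$ observations of option $k$, the observations of the other options, and the algorithm's randomization. Thus (4) gives, uniformly in $\mu$,
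$$\sum_{i=1}^r\psi_n(\mu^{(i)})\le1+\sum_{i=1}^r\sqrt{2n^\beta h^2(3i\delta_n)}=1+o(1).$$
Integrate over $D$. Since the shifts tend to zero and $0\le\psi_n\le1$, we obtain $r\int_D\psi_n\le|D|+o(1)$. As $r$ is arbitrary, the lemma follows. $\square$

*Proof (Theorem 1).* By Lemma 4 and a diagonal argument, there is a subsequence of horizons along which $\psi_n\to0$ almost everywhere, simultaneously for all $k$ and all rational $\beta\in(0,\gamma_k)$. Fix $\mu$ outside the exceptional null set.

Let $I_n$ be the option with the most observations after $n$ trials, with ties broken by the smallest label. Pass to a further subsequence along which $\mathbb P(I_n=k)\to p_k$ for all $k$. Then $p\in\Delta_K$.

Fix $k$ and let $v=\limsup_nnL_{kn}$, taken over all horizons. We may assume that $v<\infty$. Let $\beta$ be zero or a rational number in $(0,\gamma_k)$. Chebyshev's inequality gives $\mathbb P(|e_{kn}|>\delta_n)\to0$. Hence, along the subsequence,
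$$\mathbb P(T_{kn}<n^\beta)\to0.\tag{5}$$

As $i$ runs from $K$ to $n$, the count $T_{ki}$ takes every value from $1$ to $T_{kn}$. Therefore, with $Q_m$ formed from the noise of option $k$,
$$\sum_{i=K}^ne_{ki}^2\ \ge\ Q_{T_{kn}}\ \ge\ Q_{\lceil n/K\rceil}\mathbb I_{\{I_n=k\}}+Q_{\lceil n^\beta\rceil}\mathbb I_{\{I_n\ne k,\ T_{kn}\ge n^\beta\}}.$$
Because the algorithm is anytime, the left side has expectation $\sum_{i=K}^nL_{ki}\le(v+o(1))\log n$. Take expectations, divide by $\log n$, and use Lemma 1 and (5). This yields
$$v\ge\sigma_k^2\bigl(p_k+\beta(1-p_k)\bigr).$$
Taking the supremum over $\beta$ finishes the proof. $\square$

**Remark 1.** The types of the laws were used only to obtain (5). Forced sampling gives (5) directly. For any bounded noise and every $\mu$, an anytime algorithm that eventually ensures $T_{kn}\ge\sqrt n$ has $\limsup_nnL_{kn}\ge\sigma_k^2/2$.

### 4.3. Bounding the loss: proof of Theorems 2 and 3

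For Theorem 3, let $p=p^*$. Let $\kappa=\min\{k:p_1+\dots+p_k\ge U'\}$, so that $\kappa$ has law $p$ and is independent of $U$ and the array. Put
$$M_k(y)=y^{\gamma_k}e^{\omega(\log y)}.$$
All bounds conditional on $U$ below are uniform in $U$.

We use three elementary properties of the schedule. First, $cj\le n_{j+1}/n_j\le Cj$. Second, for large $j$, each slot of phase $j$ has at least $n_j$ trials. Third, for large $j$,
$$M_k(n_j)\,\varepsilon_j^{2\gamma_k}\ge cj^{-3}e^{\sqrt{\log n_j}}\ge e^{\frac12\sqrt{\log n_j}}.\tag{6}$$

Let $E_j$ be the event that $\sum_k|\hat p_{kj}-p_k|\le e^{-j}$ and that, for every $k$,
$$\tfrac12M_k(n_j)\le m_{kj}\le2M_k(n_j),\qquad|\tilde\mu_{kj}-\mu_k|\le\varepsilon_j.$$
The following lemma, proved in Appendix B, is all we need to know about the inputs.

**Lemma 5.** *In the setting of either theorem, the inputs of Appendix B satisfy $\mathbb P(E_j^c\mid U)=O(n_j^{-2})$.*

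Now fix a large $n$ and let $x=N^{-1}(n)$. Suppose that trial $n$ is the $s$-th trial of slot $i$ of phase $j$. The numbers $j,i,s$ are functions of $U$, and $x-2\le j\le x$. Note that $n\varepsilon_{j-1}^2\le n_{j+1}/n_{j+2}\to0$.

**Lemma 6.** *For $0\le k\le K$ and $1\le t\le n/2$,*
$$\mathbb P(i=k,\ s=t)\le\frac1{(n-t)\log x}.$$
*Consequently, $\mathbb E[1/s]\le C(\log n)/n$.*

*Proof.* The event requires the set $\mathbb Z+U+k/(K+1)$ to meet the interval $[N^{-1}(n-t),N^{-1}(n-t+1))$. Its probability is at most the length of that interval. Now use $N'(y)=N(y)(1+\log y)$ and $N^{-1}(n/2)\ge x-1$. For the last claim, sum over $k$ and $t$, and bound $1/s$ by $2/n$ when $s>n/2$. $\square$

**Lemma 7.** *On $E_{j-1}\cap E_j$, every option $k$ satisfies at least one of the following:*

1. *$T_{kn}\ge n_{j-1}$;*
2. *all $s$ trials of the current slot went to $k$;*
3. *$|e_{kn}|\le3\varepsilon_{j-1}$.*

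*Proof.* Suppose that the first two statements fail. Then $k$ has not received all trials of any completed slot of phase $j-1$ or $j$, nor all trials so far of the current slot. Considering slot $0$, we see that $k$ is the sink in neither phase.

The most recent slot numbered $k$, which may be the current one, lies in a phase $l\in\{j-1,j\}$. One of its trials went to another option, so $k$ was settled at that moment. It has not been sampled since. Hence $|e_{kn}|\le3\varepsilon_l\le3\varepsilon_{j-1}$. $\square$

*Proof (Theorems 2 and 3).* Choose $\rho$ with $\max_k\gamma_k<\rho<1$. Put $j_0=\lceil j^{1/3}\rceil$ and
$$\tau_k=\min\{t\ge2M_k(n_j):|\bar\xi_{kt}|\le\varepsilon_j\}.$$
By (6), Lemma 3 applies and gives
$$\mathbb P(\tau_k\ge t\mid U)\le C\sqrt{M_k(n_j)/t}.\tag{7}$$

Let $G$ be the event that $\tau_k\le n^\rho$ for all $k$, and that $E_l$ holds and $\kappa_l=\kappa$ for all $j_0\le l\le j$. On $E_l$, we can have $\kappa_l\ne\kappa$ only if $U'$ is within $e^{-l}$ of a partial sum of $p$. Lemma 5, (7) and $n\ge j^j$ therefore give
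$$\mathbb P(G^c\mid U)\le Cn^{-c}+\sum_{l\ge j_0}\bigl(Cn_l^{-2}+2Ke^{-l}\bigr)\le Ce^{-x^{1/3}}.\tag{8}$$

*Step 1: the loss outside $G$.* Let $A$ be the event that $E_{j-1}\cap E_j$ holds and that $\bar\xi_{kt}^{\,2}\le6B^2(\log n)/t$ for all $k$ and $t\le n$. By (3) and Lemma 5, $\mathbb P(A^c)=o(1/n)$. On $A$, Lemma 7 gives
$$e_{kn}^2\le9\varepsilon_{j-1}^2+6B^2\log n\Bigl(\frac1{n_{j-1}}+\frac1s\Bigr).$$
The right side is a function of $U$. We have $n/n_{j-1}\le Cx^2$ and $\log n\le x^2$, so by Lemma 6 its expectation is at most $Cx^4/n$. With (8), this yields
$$n\,\mathbb E\bigl[e_{kn}^2\mathbb I_{G^c}\bigr]\le nB^2\,\mathbb P(A^c)+Cx^4e^{-x^{1/3}}\to0.\tag{9}$$

*Step 2: the allocation on $G$.* We claim that, on $G$,
$$T_{kn}\le\tau_k\le n^\rho\qquad\text{for all }k\ne\kappa.\tag{10}$$
At the start of phase $j_0$, the count of option $k$ is at most $N(j_0+1)\le e^{\sqrt{\log n_j}}\le\tau_k$. In the phases $l=j_0,\dots,j$, the option is sampled only when it is not settled. With exactly $\tau_k$ observations it is settled in each of these phases, since $\tau_k\ge m_{kl}$ and its sample mean is within $\varepsilon_j+\varepsilon_l\le2\varepsilon_l$ of $\tilde\mu_{kl}$. So its count cannot pass $\tau_k$.

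*Step 3: the sink.* By (10), on $G$ the sink has between $n'=\lceil n-Kn^\rho\rceil$ and $n$ observations. By Doob's $L^2$ inequality, $\max_{n'\le t\le n}|S_{kt}|$ has $L^2$ norm at most $\sigma_k\sqrt{n'}+2\sigma_k\sqrt{n-n'}$. Since $\kappa$ is independent of the array,
$$n\,\mathbb E\bigl[e_{kn}^2\mathbb I_{G\cap\{\kappa=k\}}\bigr]\le p_k\sigma_k^2+o(1).\tag{11}$$

*Step 4: the other options.* On $G\cap\{\kappa\ne k\}$, the first case of Lemma 7 is excluded by (10). Thus $|e_{kn}|\le3\varepsilon_{j-1}$ unless all $s$ trials of the current slot went to $k$. In that case $i=k$ and $s\le\tau_k\le n^\rho$.

Define the nonrandom numbers
$$y=x-\tfrac k{K+1},\qquad\eta=x-N^{-1}(n-n^\rho),$$
$$a=\tfrac12M_k\bigl(N(y-1-\eta)\bigr),\qquad b=2M_k\bigl(N(y)\bigr).$$
Whenever $i=k$ and $s\le n^\rho$, we have $y-\eta\le j+U\le y$, and hence $\frac12M_k(n_{j-1})\ge a$ and $2M_k(n_j)\le b$. Also $\eta\to0$, and the slope of $\omega$ tends to zero by concavity. Therefore
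$$\log(1+b/a)=(\gamma_k+o(1))\log x.\tag{12}$$

Let $W$ be the sum of the first $s$ noise values of option $k$ that are still unobserved at the start of the current slot. Given $U$, $U'$ and the history before this slot, $W$ has the law of $S_{ks}$.

In the case under consideration, (10) shows that option $k$ ended its slot in phase $j-1$ settled. It therefore entered the current slot with at least $a$ observations and with error at most $3\varepsilon_{j-1}$. It follows that, everywhere on $G\cap\{\kappa\ne k\}$,
$$|e_{kn}|\le3\varepsilon_{j-1}+Z,\qquad Z=\frac{|W|}{a+s}\,\mathbb I_{\{\kappa\ne k,\ i=k,\ s\le\min(\tau_k,n^\rho)\}}.$$

Suppose that $i=k$ and $s\le n^\rho$. If $s\le b$, then
$$\mathbb E[Z^2\mid U]\le\frac{(1-p_k)\sigma_k^2}{a+s}.$$
If $s>b$, the Cauchy–Schwarz inequality and (7) give
$$\mathbb E[Z^2\mid U]\le\frac Cs\,\mathbb P(\tau_k\ge s\mid U)^{1/2}\le\frac Cs\Bigl(\frac bs\Bigr)^{1/4}.$$
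The sum of the last expression over $s>b$ is bounded by a constant. Averaging over $U$ with Lemma 6, and then using (12), we get
$$n\,\mathbb E[Z^2]\le\frac{n}{n-n^\rho}\cdot\frac{(1-p_k)\sigma_k^2\log(1+b/a)+C}{\log x}\ \to\ (1-p_k)\gamma_k\sigma_k^2.$$
Since $n\varepsilon_{j-1}^2\to0$, Minkowski's inequality gives
$$n\,\mathbb E\bigl[e_{kn}^2\mathbb I_{G\cap\{\kappa\ne k\}}\bigr]\le(1-p_k)\gamma_k\sigma_k^2+o(1).\tag{13}$$

Adding (9), (11) and (13) gives $\limsup_nnL_{kn}\le v_k(p)$. The statement about Hellinger exponents in Theorem 3 is checked in Appendix B. $\square$

### 4.4. A known horizon: proof of Proposition 1

By $T_{kn}\le n$ and Wald's second identity,
$$L_{kn}\ge n^{-2}\,\mathbb E\bigl[S_{k,T_{kn}}^2\bigr]=n^{-2}\sigma_k^2\,\mathbb E[T_{kn}].$$
Dividing by $\sigma_k^2$ and summing over $k$ gives $L_n\ge H/n$.

For the upper bound, take $p_k=H/\sigma_k^2$. After the first $K$ trials, run a single phase of SETTLE, dividing the remaining trials into $K+1$ slots of nearly equal length. Use the tolerance, thresholds and reference estimates that belong to a phase with $n_j=n$.

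Each option ends either settled or with at least $cn$ observations. By (3) and Lemma 5, all squared errors are $O((\log n)/n)$ outside an event of probability $o(1/n)$. By (7), outside a further event of probability $O(n^{-c})$, all options other than the sink settle within $n^\rho$ observations. Their squared errors are then $o(1/n)$, and Step 3 applies to the sink. Hence $nL_{kn}\le p_k\sigma_k^2+o(1)=H+o(1)$. $\square$

## 5. Illustration

We evaluate the constants in some simple cases. If all options have the same index $\gamma<1$, then (1) becomes
$$\Phi=\max\Bigl\{\gamma\max_k\sigma_k^2,\ \bigl(1+(K-1)\gamma\bigr)H\Bigr\}.$$
The table gives the coefficient of $1/n$ for $K$ options with unit variances.

| Noise, centered and scaled | Index | Fixed allocation | Best anytime | Best with known horizon |
|---|---|---|---|---|
| Bernoulli, rational parameter | $0$ | $K$ | $1/K$ | $1/K$ |
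| Bernoulli, parameter $1/\sqrt2$ | $1/3$ | $K$ | $1/3+2/(3K)$ | $1/K$ |
| Arcsine ($\alpha=1/2$) | $1/3$ | $K$ | $1/3+2/(3K)$ | $1/K$ |
| Uniform ($\alpha=1$) | $1/2$ | $K$ | $1/2+1/(2K)$ | $1/K$ |
| Semicircle ($\alpha=3/2$) | $3/4$ | $K$ | $3/4+1/(4K)$ | $1/K$ |

Only the anytime constant distinguishes these laws. Theorem 3 covers the last three rows. It also covers Gaussian noise conditioned on a bounded symmetric interval, for which $\alpha=1$.

The cost of not knowing the horizon is unbounded even for two options. Take uniform noise with variances $1$ and $\delta\le1/2$. Then $\Sigma^2=1+\delta$ and $\Phi=1/2$, while $H=\delta/(1+\delta)$.

## 6. Related Work

The closest earlier work is [1], from which we take the model and the loss. Our results are consistent with its upper bound, but they refute the optimality of its benchmark for distributions known up to a shift. Carpentier et al. [6] prove excess losses of order $\tilde O(n^{-3/2})$ over the same benchmark with a known horizon. They observe that the shape of the distributions affects the excess loss of their algorithms. Aznag, Cummings and Elmachtoub [2, 3] give upper and lower bounds for the criterion $\mathbb E[\max_k\sigma_k^2/T_{kn}]$. That criterion is at least $\Sigma^2/n$ for every algorithm, so it does not register the effects studied here.

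It has long been known that optional stopping can lower the risk of a sample mean. Martinsek [12] and Takada [17] exhibit negative regret in sequential estimation of a single mean, as a second-order effect. Shin, Ramdas and Rinaldo [16] bound the bias and risk of sample means under adaptive sampling. For reward maximization, Salomon and Audibert [15] separate anytime policies from those that know the horizon, in terms of the tails of the regret.

Several of our tools are classical. The estimation rate $t^{-1/\alpha}$ and its connection with the Hellinger distance are treated by Le Cam [11] and by Ibragimov and Has'minskii [9]. The almost-everywhere form of Theorem 1 follows the usual treatment of superefficiency. Logarithmic laws such as Lemma 1 appear in adaptive design [10] and in the almost sure central limit theorem [5]. Randomly shifting a rapidly growing schedule is an idea from linear search [4]. The exponent estimate in Appendix B is a variant of Pickands' estimator [13].

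## 7. Conclusions and Future Work

For bounded irregular noise known up to a shift, we have determined the optimal leading term of the loss of anytime algorithms that report sample means. It depends on the variances and on one index per option, the exponent of the number of observations that the option cannot do without. For the symmetric densities (2), this optimum can be learned.

The results are asymptotic. Our bounds approach their limits very slowly, and SETTLE is meant to show attainability rather than to be used in practice. We give no guarantee for the version in Theorem 3 outside the class (2). It would be interesting to combine it with the guarantee of GAFS-MAX for all bounded distributions. For densities with $\alpha=2$, Theorem 1 still applies, but we have not determined the optimal constant.

## A. Visits to a small interval

**Type (a).** The characteristic function $\varphi$ of $F$ satisfies
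$$|\varphi(u)|\le\tfrac12\int|f(y)-f(y-\pi/u)|\,dy\le\sqrt{2h^2(\pi/|u|)}=|u|^{-\alpha/2+o(1)}$$
as $|u|\to\infty$. So some power of $|\varphi|$ is integrable, and some $S_t$ has a bounded density. Under this condition, the local limit theorem states that the density of $S_t/(\sigma\sqrt t)$ converges uniformly to the standard normal density [7, §46]. Hence there is an integer $r_0$ with two properties:

- for $t\ge r_0$, the density of $S_t$ is at most $C/\sqrt t$;
- the density of $S_{r_0}$ is at least $c$ on $[-B-1,B+1]$.

**Type (c).** We take $d=1$, since other values only rescale the intervals by a constant. Let $\|tq\|\ge c_0t^{-3/2}$ for all $t\ge1$, and let $0<w\le1/4$.

Apply Dirichlet's approximation theorem with $P=\lceil(4/w)^{3/2}/c_0\rceil$. It gives a reduced fraction $a/b$ with $b\le P$ and $|bq-a|<1/P$. Since $|bq-a|\ge c_0b^{-3/2}$, we have
$$4/w<b\le Cw^{-3/2}.$$
As $t$ runs through $b$ consecutive integers, the points $tq$ modulo one lie within $1/b$ of the distinct points of a shifted grid of mesh $1/b$. Thus, for any real $z$, each block of $b$ consecutive integers satisfies
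$$bw\le\#\{t\text{ in the block}:\|tq-z\|\le w\}\le3bw.\tag{14}$$

*Proof (Lemma 2).* For type (a), the terms with $t<r_0$ tend to zero with $w$, and the others sum to at most $Cw\sqrt m$.

For type (c), binomial probabilities are at most $C/\sqrt t$, so
$$\mathbb P(|S_t|\le w)\le Ct^{-1/2}\,\mathbb I_{\{\|tq\|\le w\}}.$$
Distinct integers $t\ge0$ with $\|tq\|\le w$ are at least $cw^{-2/3}$ apart. By (14), the terms with $t\le b$ contribute at most
$$C\sum_{l\le3bw}(lw^{-2/3})^{-1/2}\le Cw^{1/3}\sqrt{bw}\le Cw^{1/12}.$$
The later blocks contribute at most $C\sum_{1\le l\le m/b}bw\,(lb)^{-1/2}\le Cw\sqrt m$. $\square$

*Proof (Lemma 3).* Put $w=0$ for type (b) and $w=m^{-1/2}$ otherwise. Since $w\le\varepsilon m$, it suffices to bound the first $t\ge m$ with $|S_t|\le w$.

*Returning to $[-B,B]$.* Let $D_z$ be the time that a walk started at $z$ needs to enter $[-B,B]$. Suppose that $u\ge1$ and $B<z\le\sqrt u$, and stop the walk when it leaves $(B,\sqrt u]$. The exit position lies in $(0,\sqrt u+B]$ and has mean $z$. So the probability of an upward exit is at most $z/\sqrt u$. By Wald's second identity, the expected exit time is at most $z(\sqrt u+B)/\sigma^2$.

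It follows that $\mathbb P(D_z>u)\le C|z|/\sqrt u$. This is trivial for $z>\sqrt u$, and negative $z$ is treated in the same way. Summing over $u$ gives
$$\mathbb E[\min(D_z,t)]\le C(1+|z|)\sqrt t.\tag{15}$$

*Reaching $[-w,w]$.* We claim that there are $r\in\mathbb N$ and $\lambda>0$, with $\sqrt r/\lambda\le C\sqrt m$, such that from any possible position $z\in[-B,B]$ the walk visits $[-w,w]$ within $r$ steps with probability at least $\lambda$.

For type (a), take $r=r_0$ and $\lambda=cw$.

For type (b), the support has elements of both signs, so the walk is irreducible on the lattice that its support generates. There are finitely many possible $z$, and constants $r,\lambda$ suffice.

For type (c), take $r=2m$, and let $Y$ be the number of visits at times in $(m,2m]$. For large $m$ we have $b\le Cm^{3/4}\le m$. By (14), at least $mw/2$ of these times satisfy $\|tq-z\|\le w$. By the de Moivre–Laplace local theorem, each of them is a visit with probability at least $c/\sqrt m$. Thus $\mathbb E[Y]\ge c$. The strong Markov property at the first of these visits and Lemma 2 give
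$$\mathbb E[Y\mid Y>0]\le1+\sum_{t\le m}\mathbb P(|S_t|\le2w)\le C.$$
Hence $\mathbb P(Y>0)\ge c$, which proves the claim.

*Repeated attempts.* Run the walk for $m$ steps and wait until it is in $[-B,B]$. Then make attempts, each consisting of $r$ steps followed by a wait until the walk is in $[-B,B]$. By (15), the initial stretch, truncated at $t$, has expected length at most $C\sqrt{mt}$. Given the past, each attempt has expected truncated length at most $C\sqrt{rt}$ and visits $[-w,w]$ with probability at least $\lambda$. Therefore
$$\mathbb E[\min(\tau,t)]\le C\sqrt{mt}+C\sqrt{rt}/\lambda\le C\sqrt{mt}.$$
Markov's inequality finishes the proof. $\square$

## B. The inputs of the algorithm: proof of Lemma 5

We condition on $U$, consider one option, and let $j$ be large.

**Known laws.** Only the condition on $\tilde\mu_{kj}$ needs proof. Write $m=m_{kj}$.

For types (b) and (c), let $\tilde\mu_{kj}$ be the smallest of the $m$ observations minus the smallest point of the support of $F_k$. It equals $\mu_k$ except with probability at most $e^{-cm}$. This is $O(n_j^{-2})$ because $m\ge e^{\sqrt{\log n_j}}$.

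For type (a), fix a finite version of the density that vanishes outside $[-B,B]$. Let $\tilde\mu_{kj}$ maximize the likelihood over the grid $\eta\mathbb Z$, where $\eta=n_j^{-1-6/\alpha}$. Let $\mu'$ be a grid point nearest to $\mu_k$. Then $|\mu'-\mu_k|\le\varepsilon_j/2$ and $h^2(\mu'-\mu_k)\le n_j^{-6}$. Since $m\le n_j$, (4) shows that replacing $\mu_k$ by $\mu'$ changes probabilities by $O(n_j^{-2})$.

Under $\mu'$, a grid point $\nu$ has likelihood at least that of $\mu'$ with probability at most $(1-h^2(\nu-\mu'))^m$. This is Markov's inequality for the square root of the likelihood ratio. Only $O(1/\eta)$ grid points can have positive likelihood. Hence
$$\mathbb P(|\tilde\mu_{kj}-\mu_k|>\varepsilon_j\mid U)\le O(n_j^{-2})+\frac C\eta\,e^{-m\chi_j},\qquad\chi_j=\inf_{z\ge\varepsilon_j/2}h^2(z).$$

The function $h^2$ is continuous, positive away from zero, and equal to one beyond $2B$. So $\chi_j=n_j^{-\alpha/2+o(1)}$. Since $\gamma_k\ge\alpha/2$, we have $m\chi_j\ge\log^2n_j$ provided that $\omega(x)$ eventually dominates a certain function of order $o(x)$ determined by $F_k$.

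Finitely many such functions, together with $\sqrt x$, have an eventual majorant that is concave, nondecreasing and $o(x)$. To construct it, set the functions other than $\sqrt x$ to zero on a long initial interval and take the infimum of all common affine majorants with positive slope. Choose this as $\omega$. The required bound follows.

**Unknown symmetric laws.** For a density of the form (2), there is a $c_1>0$ such that, as $u\downarrow0$,
$$F(-R+u)=c_1u^\alpha(1+O(u)),\qquad F^{-1}(u)+R=(u/c_1)^{1/\alpha}\bigl(1+O(u^{1/\alpha})\bigr).\tag{16}$$

We first check the Hellinger exponent. Write $2h^2(z)=\int(\sqrt{f(y)}-\sqrt{f(y-z)})^2dy$ for small $z>0$. The interval $(-R,-R+z)$ contributes at least $cz^\alpha$. The points within $2z$ of the endpoints contribute $O(z^\alpha)$. At distance $u$ from the nearer endpoint, $|(\sqrt f)'|\le Cu^{(\alpha-3)/2}$ almost everywhere. So the remaining points contribute at most $Cz^2\int_z^Ru^{\alpha-3}du=O(z^\alpha)$. Thus the Hellinger exponent is $\alpha$.

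Take $\omega(x)=\sqrt x$, $\ell=\lfloor n_j^{1/4}\rfloor$ and $r=\lfloor\sqrt\ell\rfloor$. Let $X_{(1)}\le\dots\le X_{(\ell)}$ be the first $\ell$ observations of option $k$ in increasing order, and let $\hat\sigma_{kj}^2$ be their empirical variance. Put
$$\Lambda=\frac{X_{(2r)}-X_{(1)}}{X_{(r)}-X_{(1)}},\qquad\hat\gamma_{kj}=\max\Bigl\{\frac13,\ \min\Bigl\{1-\frac1j,\ \frac1{2\log_2\Lambda}\Bigr\}\Bigr\}.$$
Obtain $\hat p_j$ by substituting these estimates into (1), and let $\tilde\mu_{kj}$ be the midrange of the first $m_{kj}$ observations.

If $\ell<4$ or some option has fewer than $\ell$ observations, use $\hat\gamma_{kj}=1/2$ and a uniform $\hat p_j$ instead. This never happens for large $j$. Indeed, each option ends its slot in phase $j-1$ either settled or having received the whole slot, so it has at least $n_{j-1}^{1/3}\ge\ell$ observations.

The variables $V_t=F(X_{(t)}-\mu_k)$ are uniform order statistics. By Chernoff's bound, outside an event of probability $Ce^{-c\sqrt r}$,
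$$V_1\le\sqrt r/\ell,\qquad|\ell V_r/r-1|\le r^{-1/4},\qquad|\ell V_{2r}/(2r)-1|\le r^{-1/4}.$$
Then (16) gives $\Lambda=2^{1/\alpha}+O(n_j^{-c})$, and so $\hat\gamma_{kj}=\gamma_k+O(n_j^{-c})$. Hoeffding's inequality gives $|\hat\sigma_{kj}^2-\sigma_k^2|\le\ell^{-1/4}$ outside an event of probability $Ce^{-c\sqrt\ell}$.

The vector $p^*$ in (1) is locally Lipschitz in the variances and indices on $(0,\infty)^K\times[0,1)^K$, because its denominator is at least one. Since $n_j\ge j^j$, the conditions of $E_j$ on $\hat p_j$ and $m_{kj}$ hold outside these events.

Finally, suppose that the first $\lceil M_k(n_j)/2\rceil$ observations include one within $\varepsilon_j$ of each endpoint of their support. Then the midrange of any initial segment at least this long has error at most $\varepsilon_j$. By (16), symmetry, (6) and $2\gamma_k\ge\alpha$, this supposition fails with probability at most
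$$2\exp\bigl(-cM_k(n_j)\varepsilon_j^\alpha\bigr)\le2\exp\bigl(-ce^{\frac12\sqrt{\log n_j}}\bigr).$$
All the exceptional probabilities are $O(n_j^{-2})$. $\square$
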